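# On the Global Open-Loop Stabilization of a Damped Cable-Suspended Load by Non-stopping Carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that flying carriers that never stop can bring a cable-suspended rigid load to rest at a prescribed pose without measuring its state. Earlier open-loop constructions guarantee rest only for a load that starts at rest in that pose. We assume massless inextensible cables, carriers that follow their trajectories exactly, viscous friction on the load, and $n\ge3$ anchor points of which no three are aligned. For $n=3$ we also keep the attitude condition of Gabellieri and Franchi. We construct sinusoidal internal forces under which the load converges exponentially from every state allowed by the cables, even through slack phases and elastic or dissipative impacts. For $n\ge7$ the same design locks the load. Any lower bounds on speed and turning radius are met by long enough cables, with planned tensions of the order of the square root of the cable length. For three carriers, we prove that this order is necessary for our convergence estimate when the vertical through the center of mass crosses the interior of the anchor triangle. We also prove that every periodic non-stop flight of three carriers becomes unstable when flown fast enough.

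## I. Introduction

Cables are light and inexpensive tools for aerial manipulation, and fixed-wing vehicles fly much longer than multirotors. Combining the two is difficult when the load must stand still, because a fixed-wing carrier cannot hover.

Gabellieri and Franchi [1] proved that three non-stopping carriers can hold a rigid load at a constant pose, under a condition on its attitude, whereas one or two cannot. Their construction was extended to all $n\ge3$ through Hamiltonian cycles in [2]. The manifold of admissible forces was described in [3], together with a generic family of solutions. Cables of variable length were treated in [4]. A controller based on feedback of the load state was proposed in [5] and assessed in simulation.

The theorems of [1]–[4] establish that rest is *one* solution of the load dynamics. They do not say what happens after a disturbance, and the analyses in [1]–[5] all assume taut cables. This matters because the moving carriers excite the load periodically. We will see that, for three carriers, every periodic non-stop flight covered by the main theorem of [1] is unstable at high frequency.

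More is known when the carriers can stop. Local stability of a hanging body is studied in [6], its lowest pose in [7], and the multiplicity of its equilibria in [8]. A stretching internal force is used in [9] to stabilize a beam. We borrow that idea, together with the stress-energy argument of Connelly [10] and the treatment of impacts by measures [11], [12]. With non-stopping carriers, however, the mechanical energy is not a Lyapunov function, since the carriers do work on the load through unknown and possibly impulsive tensions.

In this work, we remove the assumption on the initial state from the main theorem of [1]. The standing assumptions are exact tracking by the carriers, viscous friction on the load, no three aligned anchors and, for $n=3$, the attitude condition of [1]. Our contributions are the following:

1. For every $n\ge3$, we give non-stop flights under which all motions of the load converge exponentially to the target, slack cables and impacts included. For $n=3$ these flights belong to the sinusoidal family of [1].
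2. Our estimates are uniform in the cable length, so long cables allow arbitrarily large speeds and turning radii.
3. For $n=3$, we prove that the restrictions on tension, frequency and attitude cannot simply be dropped.

Sec. II presents the model and the problem, and Sec. III contains the results and their proofs. Sec. IV evaluates one of the bounds on an example, and Sec. V concludes.

## II. Problem Statement

### A. Mathematical background

The load has mass $m$, rotational inertia $J$, center of mass $p$, attitude $R\in SO(3)$ and body angular velocity $\omega$. Frames are chosen so that the target pose is $(0,I)$, and $z$ is the upward unit vector. Cable $i$ has length $L_i$ and is anchored at the body point $b_i$. Throughout, $n\ge3$ and **no three anchors lie on a line**.

Cable forces $f=(f_1,\dots,f_n)$ hold the load at the target when
$$Gf:=\Big(\sum_i f_i,\ \sum_i b_i\times f_i\Big)=w:=(mgz,\,0).\tag{1}$$
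Let $f_0=G^\dagger w$. The elements of $\ker G$ are the *internal forces*. Forces at any three anchors can produce any wrench.

For $n=3$, put $b_{i,j}=(b_i-b_j)/|b_i-b_j|$. The solutions of (1) are then [1]
$$\begin{aligned}f_1&=f_{01}+\lambda_1b_{1,2}+\lambda_3b_{1,3},\\ f_2&=f_{02}+\lambda_1b_{2,1}+\lambda_2b_{2,3},\\ f_3&=f_{03}+\lambda_2b_{3,2}+\lambda_3b_{3,1}.\end{aligned}\tag{2}$$
If $\nu$ is a unit normal to the anchor plane, $h_i=\nu\cdot f_i$ does not depend on $\lambda$. The attitude condition of [1] is
$$h_1h_2h_3\neq0.\tag{H}$$

A *flight* is a smooth periodic solution $f(t)$ of (1) with all $f_i(t)\ne0$. It defines the planned tensions $T_i=|f_i|$, the directions $q_i=f_i/T_i$, and the carrier trajectories
$$p_{Ri}(t)=b_i+L_iq_i(t).\tag{3}$$
The flight is *non-stop* if no $\dot p_{Ri}$ ever vanishes. The carriers follow (3) whatever the load does.

At the pose $(p,R)$, anchor $i$ is displaced by $d_i=p+(R-I)b_i$. The pose is *admissible* at time $t$ if no cable is overstretched, that is, if for all $i$
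$$\sigma_i:=\frac{L_i^2-|L_iq_i-d_i|^2}{2L_i}=q_i\cdot d_i-\frac{|d_i|^2}{2L_i}\ \ge0.\tag{4}$$

A *motion* on an interval $[t_0,t_1)$, $t_1\le\infty$, is a locally Lipschitz path of admissible poses whose velocity has locally bounded variation and which satisfies, on $(t_0,t_1)$,
$$\begin{aligned}m\,d\dot p&=-(mgz+D_t\dot p)\,dt+\sum_i(q_i-d_i/L_i)\,d\mu_i,\\ J\,d\omega&=-(\omega\times J\omega+D_r\omega)\,dt+\sum_i b_i\times R^\top(q_i-d_i/L_i)\,d\mu_i.\end{aligned}\tag{5}$$
The constant symmetric matrices $D_t,D_r$ are positive definite but may be arbitrarily small. Such friction is present in the simulations of [1], and it vanishes at rest.

The actual tension $\mu_i$ is a nonnegative, locally finite measure supported on the times at which $\sigma_i=0$. Its atoms are impacts. Denoting one-sided limits by $\pm$, we require only that, at every time,
$$\sum_i(\dot\sigma_i^++\dot\sigma_i^-)\,\mu_i(\{t\})\le0.\tag{6}$$
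This covers Newton's impact law with any restitution coefficients in $[0,1]$. Our estimate will hold for every motion on its whole interval, so uniqueness is not needed.

Let $U=mg\,z\cdot p$ and $E=\frac12m|\dot p|^2+\frac12\omega^\top J\omega+U$. Denote the friction power by $\mathcal D=\dot p^\top D_t\dot p+\omega^\top D_r\omega$. A function $v$ of bounded variation obeys $d|v|^2=(v^++v^-)\cdot dv$ [11], [12]. Hence (5) gives
$$dE=-\mathcal D\,dt+\sum_i\Big(\tfrac12(\dot\sigma_i^++\dot\sigma_i^-)-\partial_t\sigma_i\Big)d\mu_i,\tag{7}$$
where $\partial_t\sigma_i=\dot q_i\cdot d_i$. If the velocity is continuous at a time when $\sigma_i=0$, then $\dot\sigma_i=0$, because $\sigma_i$ has a minimum there. The discontinuity times are countable, and (6) applies to them. Therefore
$$dE\le-\mathcal D\,dt-\sum_i\partial_t\sigma_i\,d\mu_i.\tag{8}$$

### B. Reaching load static equilibrium with non-stop flights

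**Problem 1** (global pose regulation with non-stop flights). *Find a non-stop flight and constants $C_*,\gamma>0$ such that every motion satisfies*
$$|p(t)|^2+\|R(t)-I\|^2+|\dot p(t)|^2+|\omega(t)|^2\le C_*\,e^{-\gamma(t-t_0)}E(t_0).\tag{9}$$

Velocities are understood as right limits. The problem solved in [1]–[3] concerns the single initial state $(0,I,0,0)$.

## III. Non-stop Flight Analysis

We fix units and write $L_i=L\ell_i$, with fixed $\ell_i>0$ and a scale factor $L\ge1$. Any given set of cables is covered by $L=1$. The *data* are $m,g,J,D_t,D_r,b_i,\ell_i$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on the data, and they may change from line to line.

Our flights have an intensity $\Lambda$ and a frequency $0<\psi\le1$. We put
$$\varepsilon=\sqrt L/\Lambda,\qquad \delta=L/\Lambda .$$
In Secs. III-A to III-C, $\varepsilon$ is taken smaller than a constant depending only on the data. Note that $1/\Lambda\le\varepsilon$.

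### A. Choice of the flights

For $k=(k_1,\dots,k_n)$ and $u\in\mathbb R^3$, define
$$K_k(u)=\sum_i(u\times k_i)\cdot(u\times b_i),\qquad a_i=(k_i,\,2b_i\times k_i)\in\mathbb R^6 .$$
If $k$ is internal, then $\sum_i a_i=0$.

**Proposition 1.** *Assume (H) if $n=3$. There is an internal force $k$, with all $k_i\neq0$, such that:*

- *(a) $K_k$ is positive definite;*
- *(b) the half-lines $b_i+\mathbb R_{\ge0}k_i$ are pairwise disjoint and non-parallel;*
- *(c) if $n\le6$, the vectors $a_1,\dots,a_{n-1},w$ are independent; if $n\ge7$, the $a_i$ span $\mathbb R^6$.*

*For $n=3$ one can take $k_i=\sum_{j\ne i}b_{i,j}$. For $n\ge4$ there are also internal forces $k',k''$ with $\det(k_i,k_i',k_i'')\ne0$ for all $i$.*

*Proof.* Let $o$ be a point in the relative interior of the convex hull of the anchors that lies on no line through two of them. There are $\alpha_i>0$ such that the vectors $k_i=\alpha_i(b_i-o)$ sum to zero. This $k$ is internal and satisfies (b). It also satisfies (a), since
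$$K_k(u)=\sum_i\alpha_i|u\times(b_i-o)|^2.$$
Under (b), we have $|b_i+\alpha k_i-b_j-\beta k_j|\ge c(1+\alpha+\beta)$ for $i\neq j$ and $\alpha,\beta\ge0$. Thus (b), like (a), survives small changes of the $k_i$.

For $n=3$, the stated $k$ has this form with $o$ the incenter, and $a_1,a_2$ are independent by (b). If $w$ were a combination of them, forces parallel to the anchor plane would solve (1), against (H).

Now let $n\ge4$. Condition (c) says that a polynomial on $\ker G$ does not vanish. If it holds at one point, it holds on a dense set, and hence together with (a) and (b). We construct such a point.

Choose $\tau\in\mathbb R^3$ with $\tau\cdot z\ne0$ and $\tau\cdot(b_i-b_j)\neq0$ for $i\ne j$. Set
$$H=(\tau,0)^\perp\subset\mathbb R^6,\qquad S_i=\{(F,2b_i\times F):F\perp\tau\}\subset H .$$
Then $w\notin H$, $\dim S_i=2$, and $S_i\cap S_j=\{0\}$ for $i\neq j$.

Any three of the $S_i$ span $H$. Indeed, if $(v,\vartheta)$ is orthogonal to them, then $v+2\vartheta\times b_i=\beta_i\tau$ for the three indices. Subtracting two of these equations and taking the scalar product with $b_i-b_j$ gives $\beta_i=\beta_j$. The three anchors are not aligned, so $\vartheta=0$ and $v$ is parallel to $\tau$.

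Let $e\ne0$ be orthogonal to $\tau$ and parallel to the plane of $b_1,b_2,b_3$. Put $c_1=\tau\cdot(b_2-b_3)$ and define $c_2,c_3$ cyclically. Then $\sum c_i=0$. The vector $\sum c_ib_i$ is parallel to that plane and orthogonal to $\tau$, hence parallel to $e$. So
$$k^*=(c_1e,c_2e,c_3e,0,\dots,0)$$
is internal. Its vectors $a_1^*\in S_1$ and $a_2^*\in S_2$ span a two-dimensional space $A\subset H$. This space contains a nonzero vector with zero force component, so it equals no $S_i$.

Let $r=\min(n,6)$. By the last three paragraphs, any $j$ of the spaces $S_4,\dots,S_r$ span at least $j$ dimensions in $H/A$. Rado's theorem [13] states that subspaces with this property have linearly independent representatives. We thus obtain $a_j^*\in S_j$ such that $a_1^*,a_2^*,a_4^*,\dots,a_r^*$ are independent. If $n\ge7$, put also $a_7^*=(\tau,2b_7\times\tau)\notin H$.

The first three anchors can balance any wrench. Hence some internal force $k^\circ$ has the vectors $a_j^*$ at the indices $4\le j\le\min(n,7)$. Consider $k^*+\alpha k^\circ$. As $\alpha\to0$, its vectors $a_1,a_2,a_4/\alpha,\dots,a_r/\alpha$ tend to independent vectors of $H$. For small $\alpha\neq0$ they are therefore independent together with $w$, and also, if $n\ge7$, together with $a_7/\alpha$. Since $\sum a_i=0$, this proves (c).

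Finally, for $n\ge4$ the force at any one anchor can be balanced by three other anchors, as observed in [3, Lemma 1]. Each $\det(k_i,k_i',k_i'')$ is therefore a nonzero polynomial in $(k',k'')\in(\ker G)^2$, and so is their product. ∎

Fix these vectors once for the given data. For $n=3$, we use (2) with
$$\lambda_j(t)=\Lambda\big(2+\cos(\psi t+j/\Lambda)\big),\qquad j=1,2,3.\tag{10}$$
These are sinusoids of the type used in [1], with a large offset and nearly equal phases. For $n\ge4$, we add an offset to an ellipse of the type used in [3]:
$$f(t)=f_0+\Lambda k+k'\cos\psi t+k''\sin\psi t.\tag{11}$$
With $\theta=\psi t$, both choices read
$$f_i=\Lambda\rho(\theta)k_i+r_i(\theta),\tag{12}$$
where $\rho=2+\cos\theta$ for $n=3$ and $\rho=1$ otherwise. The functions $r_i$ and their first two $\theta$-derivatives are bounded by $C$. For (10), this follows from the mean value theorem.

**Proposition 2.** *Under the hypothesis of Proposition 1 and for small $\varepsilon$, these forces define flights with*
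$$c\Lambda\le T_i\le C\Lambda,\qquad \Big|\frac{d^jT_i}{dt^j}\Big|\le C\psi^j\Lambda,\qquad\Big|\frac{d^jq_i}{dt^j}\Big|\le \frac{C\psi^j}{\Lambda}\quad(j=1,2).\tag{13}$$
*Moreover, $c\psi\delta\le|\dot p_{Ri}|\le C\psi\delta$, the carrier paths have radius of curvature at least $c\delta$, and the cables are pairwise disjoint when the load is at the target.*

*Proof.* By (12), $q_i$ is the direction of $k_i+r_i/(\Lambda\rho)$, and $T_i/(\Lambda\rho)$ is the norm of that vector. This gives (13). It also gives disjointness, because Proposition 1(b) survives small perturbations.

Let a prime denote $d/d\theta$ on $f_i$, $q_i$ and $\lambda_j$. We have $|q_i'|=|f_i\times f_i'|/T_i^2$, so the lower bound on the speed follows if we show that $|f_i\times f_i'|\ge c\Lambda$. For $n\ge4$, this holds because
$$f_i\times f_i'=\Lambda k_i\times(k_i''\cos\theta-k_i'\sin\theta)+O(1)$$
and $k_i,k_i',k_i''$ are independent.

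For $n=3$, write $f_i=f_{0i}+\lambda_jv_1+\lambda_lv_2$, where $j\ne l$ and $v_1,v_2$ are independent and orthogonal to $\nu$. Then
$$|f_i\times f_i'|\ge|h_i||f_i'|,\qquad |f_i\times f_i'|\ge|\lambda_j\lambda_l'-\lambda_l\lambda_j'|\,|v_1\times v_2|-|f_{0i}||f_i'| .$$
By (H), these imply $C|f_i\times f_i'|\ge|f_i'|+|\lambda_j\lambda_l'-\lambda_l\lambda_j'|$. The first term is at least $\Lambda|k_i||\sin\theta|-C$. With $\theta_j=\theta+j/\Lambda$, the second equals
$$\Lambda^2\big|2(\sin\theta_j-\sin\theta_l)+\sin(\theta_j-\theta_l)\big|\ \ge\ \Lambda|2\cos\theta+1|-C .$$
Since $\sin\theta$ and $2\cos\theta+1$ have no common zero, the sum is at least $c\Lambda$.

Finally, the curvature is at most $|\ddot p_{Ri}|/|\dot p_{Ri}|^2\le C/\delta$. ∎

### B. Confinement of the load

Let $(\eta,u)$ be a unit quaternion of $R$ with $\eta\ge0$. Then $\|R-I\|=2|u|$ and
$$d_i=p+2\eta\,u\times b_i+2u\times(u\times b_i).$$
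Put
$$x=(p,u),\qquad s=\big(|p|^2/L+|u|^2\big)^{1/2},\qquad \varphi_i=T_i\sigma_i=f_i\cdot d_i-\frac{T_i|d_i|^2}{2L_i}.$$

**Proposition 3.** *For every flight and every pose,*
$$\sum_i\varphi_i=U-Q,\qquad Q:=\sum_i\frac{T_i|d_i|^2}{2L_i}+2K_f(u).\tag{14}$$
*For the flights of Proposition 2 and small $\varepsilon$, every admissible pose satisfies*
$$c\Lambda s^2\le Q\le U,\qquad s\le C\varepsilon,\qquad 0\le\sigma_i\le C|x|/\Lambda .\tag{15}$$
*If moreover $n\ge7$, the target is the only admissible pose.*

*Proof.* Equation (1) gives $\sum_i f_i\cdot d_i=U-2K_f(u)$, which is (14).

By (12) and Proposition 1(a), $K_f(u)\ge c\Lambda|u|^2$. Together with $|d_i-p|\le C|u|$, $L\ge1$ and (13), this yields $Q\ge c\Lambda s^2$. At an admissible pose all $\varphi_i$ are nonnegative, so
$$Q\le U\le mg\sqrt L\,s,\qquad \varphi_i\le U\le mg|x|.$$
This proves (15).

At an admissible pose, $|u|$, $|d_i|/L$ and $1/\Lambda$ are all $O(\varepsilon)$. Hence
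$$0\le\varphi_i/(\Lambda\rho)=a_i\cdot x+O(\varepsilon|x|).$$
Since $\sum a_i=0$, it follows that $|a_i\cdot x|\le C\varepsilon|x|$ for all $i$. If $n\ge7$, the $a_i$ span $\mathbb R^6$, so $x=0$ for small $\varepsilon$. ∎

We may thus assume $|u|\le1/4$ at all admissible poses. Then $x$ is a coordinate chart for every motion, and $\nabla$ denotes differentiation in $x$. In this chart $\nabla U=w$.

### C. Convergence of the load

The last term in (8) has no sign and contains the unknown impulses. We offset it with the momentum of the load along the following vector field.

**Proposition 4.** *Consider the flights of Proposition 2 with $n\le6$. There is $c_0\in(0,1]$, depending only on the data, with the following property. For small $\varepsilon$, $0<\zeta\le1$ and $\psi\le c_0\zeta$, there is a field $Z=\zeta x+y(x,t)$, smooth near the admissible pairs $(x,t)$, which at those pairs satisfies*
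$$Z\cdot\nabla U=\zeta U,\qquad Z\cdot\nabla\sigma_i\le\partial_t\sigma_i\quad\text{whenever }\sigma_i=0,\tag{16}$$
$$|y|+|\partial_ty|\le C\zeta\varepsilon s,\qquad\|\nabla y\|\le C\zeta.\tag{17}$$
*Neither $C$ nor the bound on $\varepsilon$ depends on $\zeta$.*

*Proof.* All estimates are made at admissible pairs. We use (15) and the bounds $|d_i|\le C|x|$ and $|x|\le\sqrt L\,s=\varepsilon\Lambda s$.

The vector $e_i=(x\cdot\nabla)d_i-d_i$ depends only on $u$, and it satisfies $|e_i|\le C|u|^2$ and $\|\nabla e_i\|\le C|u|$. Hence the function
$$\chi_i:=x\cdot\nabla\varphi_i-\varphi_i=f_i\cdot e_i-\frac{T_i}{L_i}\Big(\tfrac12|d_i|^2+d_i\cdot e_i\Big)$$
satisfies $|\chi_i|+|\partial_t\chi_i|\le C\Lambda s^2$ and $|\nabla\chi_i|\le C\Lambda$.

Next, differentiate $\varphi_i=T_i\sigma_i$ in time. By (13) and the last bound in (15),
$$|\partial_t\varphi_i|+|\partial_t^2\varphi_i|\le C\psi|x|,\qquad|\nabla\partial_t\varphi_i|\le C\psi\Lambda .$$
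Therefore $F_i:=\partial_t\varphi_i-\zeta\chi_i$ obeys
$$|F_i|+|\partial_tF_i|\le C\zeta\varepsilon\Lambda s,\qquad|\nabla F_i|\le C\zeta\Lambda.\tag{18}$$

By Proposition 1(c), there are constant vectors $y_1,\dots,y_{n-1}$ orthogonal to $w$ such that $(a_i\cdot y_j)_{i,j<n}$ is the identity matrix. We have
$$\nabla\varphi_i=(\nabla d_i)^\top(f_i-T_id_i/L_i)=\Lambda\rho\,\big(a_i+O(\varepsilon)\big).$$
So the matrix $B=(\nabla\varphi_i\cdot y_j/\Lambda)_{i,j<n}$ equals $\rho(I+O(\varepsilon))$. Its inverse and its first derivatives in $x$ and $t$ are bounded by $C$. With $F=(F_1,\dots,F_{n-1})$, define
$$y=\frac1\Lambda\sum_{j<n}(B^{-1}F)_j\,y_j .$$
Then (17) follows from (18). Moreover, $y\cdot w=0$, and $y\cdot\nabla\varphi_i=F_i$ for $i<n$.

Consider the operator $\mathcal L=Z\cdot\nabla-\partial_t-\zeta$. By construction, $\mathcal LU=0$ and $\mathcal L\varphi_i=0$ for $i<n$. The identity (14) then gives $\mathcal L\varphi_n=-\mathcal LQ$. From the definition of $Q$,
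$$x\cdot\nabla Q=2Q+\sum_i\frac{T_i}{L_i}d_i\cdot e_i=2Q+O(\Lambda s^3),$$
$$|\nabla Q|\le C\Lambda s,\qquad|\partial_tQ|\le C\psi\Lambda s^2 .$$
Using (15) and (17), we obtain
$$\mathcal LQ\ge(\zeta-C\varepsilon\zeta-C\psi)\,Q\ge0$$
for small $\varepsilon$ and $c_0$. Thus $\mathcal L\varphi_i\le0$ for all $i$. Where $\sigma_i=0$, we have $\mathcal L\varphi_i=T_i(Z\cdot\nabla\sigma_i-\partial_t\sigma_i)$, which proves (16). ∎

The main result follows.

**Fact 1** (main result). *Let $n\ge3$, let no three anchors be aligned, and assume (H) if $n=3$. There are $\varepsilon_0,\psi_0,c,C>0$, depending only on the data, such that the flight (10) or (11) solves Problem 1 whenever*
$$L\ge1,\qquad\Lambda\ge\sqrt L/\varepsilon_0,\qquad0<\psi\le\psi_0 .$$
*More precisely, with $\delta=L/\Lambda$, the flight has all the properties listed in Proposition 2, and every motion satisfies*
$$E(t)\le C(1+\delta)\exp\Big(-\frac{c\,(t-t_0)}{1+\delta}\Big)E(t_0),\tag{19}$$
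$$|p|^2+\|R-I\|^2+|\dot p|^2+|\omega|^2\le C(1+\delta)E.\tag{20}$$

*Proof.* By (15),
$$s^2\le CU,\qquad|p|^2\le Ls^2\le C\delta U,\tag{21}$$
which gives (20). For $n\ge7$, the only motion is rest, by Proposition 3. Let $n\le6$.

In the chart $x$, the kinetic energy is $\frac12\dot x^\top M(u)\dot x$, and $\mathcal D=\dot x^\top D(u)\dot x$. Both matrices are smooth, uniformly positive definite and block diagonal, with translational blocks $mI$ and $D_t$. Equations (5) take the Lagrange form
$$d(M\dot x)=(\Gamma-\nabla U-D\dot x)\,dt+\sum_i\nabla\sigma_i\,d\mu_i.\tag{22}$$
Here $\Gamma=\nabla(\frac12\dot x^\top M\dot x)$ has zero translational part, and $|\Gamma|\le C|\dot x|^2$.

Take $Z$ from Proposition 4 and define
$$W=E+\dot x^\top MZ+\tfrac{\zeta}{2}\,p^\top D_t\,p .$$
Along a motion $Z$ is locally Lipschitz in time, so the ordinary product rule applies to the middle term. Put $\hat Z=Z-\zeta(p,0)$, which satisfies $|\hat Z|\le C\zeta s$. The derivative of the last term of $W$ cancels the contribution $-\zeta p^\top D_t\dot p$ to $-Z\cdot D\dot x$. Hence (8), (22) and the first part of (16) give
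$$\begin{aligned}dW\le{}&\Big[-\dot x^\top D\dot x-\zeta U+\hat Z\cdot(\Gamma-D\dot x)+\dot x^\top M\big(\zeta\dot x+(\nabla y)\dot x+\partial_ty\big)\Big]dt\\&+\sum_i\big(Z\cdot\nabla\sigma_i-\partial_t\sigma_i\big)\,d\mu_i .\end{aligned}$$
The sum is nonpositive by (16), because $\mu_i$ is supported where $\sigma_i=0$. By (17), (21) and Young's inequality, the bracket is at most
$$-(c-C\zeta)|\dot x|^2-\zeta U+C\zeta s|\dot x|\ \le\ -(c-C\zeta)|\dot x|^2-\tfrac\zeta2U .$$
In the same way,
$$|\dot x^\top MZ|\le C\zeta|\dot x|(|p|+s)\le\tfrac14\dot x^\top M\dot x+C\zeta^2(|p|^2+U).$$

The constants so far do not depend on $\zeta$. We now fix $\zeta$ small enough, depending only on the data, and set $\psi_0=c_0\zeta$. The preceding bounds become
$$dW\le-cE\,dt,\qquad\tfrac12E\le W\le C(E+|p|^2)\le C(1+\delta)E .$$
Thus $dW\le-\gamma W\,dt$ with $\gamma=c/(1+\delta)$. The function $e^{\gamma t}W$ is therefore nonincreasing, which proves (19). ∎

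*Remark.* For any given cables, Fact 1 solves Problem 1 at some positive speed. Now let a minimum speed $\underline v$ and a minimum turning radius $\underline r$ be prescribed, and choose $\Lambda=\sqrt L/\varepsilon_0$ and $\psi=\psi_0$. Then $\delta=\varepsilon_0\sqrt L$. Both requirements hold as soon as $L\ge C(1+\underline v^2+\underline r^2)$, and the planned tensions are at most $C\sqrt L$.

### D. Degenerate situations with three carriers

Fact 1 asks for a large tension, a limited frequency and, for $n=3$, condition (H). We examine each requirement for three carriers.

*a) Low tension.* The order $\sqrt L$ cannot be lowered in Problem 1. The proof combines penalization of the constraints [14] with a topological obstruction of the kind discussed in [15].

**Fact 2.** *Let $n=3$, and let $h_1,h_2,h_3$ be nonzero and of the same sign. This holds when the vertical through the center of mass crosses the interior of the anchor triangle transversally. There is $c_*>0$, depending only on the data, such that no flight with $\max_{i,t}T_i\le c_*\sqrt L$ satisfies (9).*

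*Proof.* Orient $\nu$ so that $h=\min_i h_i>0$. Let $\bar T=\max_{i,t} T_i$, $\ell=\min_i\ell_i$, and $p_0=(hL\ell/\bar T)\nu$. Since $q_i\cdot\nu\ge h/\bar T$,
$$L_i-|L_iq_i-p_0|\ \ge\ \sigma_i(p_0,I,t)\ \ge\ \frac{h^2L\ell}{2\bar T^2}\ \ge\ \frac{h^2\ell}{2c_*^2}.$$
Choose $c_*$ so that the last quantity exceeds $2\max_i|b_i|+1$. A rotation moves anchor $i$ by at most $2|b_i|$. Hence $\sigma_i(p_0,R,t)\ge1/2$ for all $R$ and $t$.

Fix a time $t_*>0$ and an attitude $R_*\ne I$. We construct a motion that starts at rest at the position $p_0$ and has $R(t_*)=R_*$. Its initial energy does not depend on $t_*$, so for large $t_*$ it contradicts (9). In the rest of the proof, constants may depend on the flight and on $L$.

Drop the constraints (4), and in (5) set $d\mu_i=\kappa\pi_i\,dt$, where $\pi_i=\max(-\sigma_i,0)$ and $\kappa>0$. This gives a locally Lipschitz differential equation. As $\sigma_i$ is quadratic in $p$, wherever $\sigma_i\le0$ we have
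$$\nabla_p\sigma_i\cdot(p_0-p)\ge\frac12+\frac{|p-p_0|^2}{2L_i}.$$
Also, $|\partial_t\sigma_i|\le C(1+|p|)$. For a large constant $\alpha$, it follows that $\alpha\nabla_p\sigma_i\cdot(p_0-p)\ge1+|\partial_t\sigma_i|$ wherever $\sigma_i\le0$. Define
$$V=E-U+\frac\kappa2\sum_i\pi_i^2+\alpha m\,\dot p\cdot(p-p_0)+\beta\big(1+|p-p_0|^2\big).$$
For large $\beta$, this function satisfies, uniformly in $\kappa$,
$$V\ge c\Big(1+|p|^2+|\dot p|^2+|\omega|^2+\kappa\sum_i\pi_i^2\Big),\qquad\dot V\le CV-\kappa\sum_i\pi_i .$$
By Gronwall's lemma, the solutions starting at rest at $p_0$ exist for all times. On $[0,t_*+1]$, both $V$ and $\int\kappa\pi_i\,dt$ are bounded independently of $\kappa$ and $R(0)$.

The map $R(0)\mapsto R(t_*)$ is continuous and homotopic to the identity of $SO(3)$. It has degree one and is therefore onto. For each $\kappa$, choose a solution with $R(t_*)=R_*$.

The velocities of these solutions have uniformly bounded variation. By the Arzelà–Ascoli and Helly theorems, along a sequence $\kappa\to\infty$ the poses converge uniformly, the velocities converge pointwise, and the measures $\kappa\pi_i\,dt$ converge weakly to measures $\mu_i$. The limit satisfies (4) and (5), and $\mu_i$ is supported where $\sigma_i=0$. It starts at rest, because all cables are slack on an initial interval independent of $\kappa$.

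Finally, $\int\kappa\pi_i^2\,dt\le(\max\pi_i)\int\kappa\pi_i\,dt\to0$. The energy balance of the penalized system therefore tends, in the sense of distributions, to (8) with equality. Comparison with (7) shows that (6) holds with equality. The limit is thus a motion, with elastic impacts, and $R(t_*)=R_*$. ∎

*b) High frequency.* In [1], the frequency of the sinusoids is arbitrary. That freedom is lost when stability is required.

**Fact 3.** *Let $n=3$, assume (H), and let $f(t)$ be any non-stop flight. There is $\kappa_0$, independent of $D_t$ and $D_r$, such that for every $\kappa>\kappa_0$ the rest state is Lyapunov unstable under the flight $f(\kappa t)$.*

*Proof.* Here $c$ and $C$ may depend on $f$ and $L$, but not on $\kappa$, $D_t$ or $D_r$. For the flight $f(\kappa t)$, let $P(t)$ be the matrix with rows $\nabla\sigma_i(0,t)=(q_i,2b_i\times q_i)$.

A linear relation among these rows gives an internal force directed along the cables. Internal forces are parallel to the anchor plane, so by (H) the relation is trivial. Thus $P$ has rank three. Near rest, motions with taut cables therefore obey a smooth periodic differential equation with a six-dimensional state, and their tensions are positive by continuity. By (22) and (14), the linearization at rest is
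$$M(0)\ddot\xi+D(0)\dot\xi+\nabla^2Q(0,t)\,\xi\in\operatorname{im}P^\top,\qquad P\xi=0 .$$
For the Chetaev-type function $V=\xi^\top M(0)\dot\xi+\frac12\xi^\top D(0)\xi$, we obtain
$$\dot V=\dot\xi^\top M(0)\dot\xi-\xi^\top\nabla^2Q(0,t)\,\xi\ \ge\ c|\dot\xi|^2-C|\xi|^2 .$$

The average of $P^\top P$ over a period does not depend on $\kappa$. It is also positive definite. Indeed, suppose that $P(t)(v,\vartheta)=0$ for all $t$, so that $q_i(t)\perp v+2\vartheta\times b_i$. If this constant vector were nonzero, $q_i$ would run along a great circle without stopping. Being periodic, it would cover that circle and become orthogonal to $\nu$, against (H). So $v+2\vartheta\times b_i=0$ for all three anchors, and $(v,\vartheta)=0$.

Let $\bar\xi$ be the mean of $\xi$ over the first period of $f(\kappa t)$. With all integrals taken over that period, the Poincaré inequality gives
$$\int|\bar\xi|^2\le C\int|P\bar\xi|^2=C\int|P(\xi-\bar\xi)|^2\le C\int|\xi-\bar\xi|^2\le\frac C{\kappa^2}\int|\dot\xi|^2 .$$
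Hence $\int|\xi|^2\le C\kappa^{-2}\int|\dot\xi|^2$. For large $\kappa$, the function $V$ thus strictly increases over a period along every nonzero solution.

Let $\Pi$ be the monodromy map. The quadratic form $V\circ\Pi-V$ is positive definite, so $V\circ\Pi\ge(1+\alpha)V$ for some $\alpha>0$. Start from $\xi=0$ and $0\neq\dot\xi\in\ker P(0)$, where $V=0$. Then $V$ is positive after one period and grows geometrically afterwards. So $\Pi$ has an eigenvalue outside the unit disk, and the principle of linearized instability gives the claim. ∎

*c) Degenerate attitude.* Suppose that $h_i=0$. Then $q_i$ stays on the unit circle parallel to the anchor plane, and in a non-stop flight it covers that circle. If $L_i\ge|b_i-b_j|$ for some $j\ne i$, cable $i$ passes through anchor $j$. Consequently, for three cables at least as long as every side of the anchor triangle, Problem 1 has a solution with disjoint cables at the target if and only if (H) holds.

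## IV. Numerical Example

The identity (14) can be evaluated by hand. Consider three anchors forming a horizontal equilateral triangle of circumradius $1$ m, centered at the center of mass. Let all cables have length $L$, and use the flight (10) in SI units.

Here $f_{0i}=mgz/3$ and $\Lambda\le\lambda_j\le3\Lambda$. It follows that
$$T_i\ge\sqrt3\,\Lambda,\qquad\sum_i|d_i|^2\ge3|p|^2,\qquad K_f(u)\ge\tfrac{3\sqrt3}2\Lambda|u|^2 .$$
By (14), every admissible pose satisfies $3\sqrt3\,\Lambda\big(|p|^2/(2L)+|u|^2\big)\le mg|p|$. Hence
$$|p|\le\frac{2mgL}{3\sqrt3\,\Lambda},\qquad|u|\le\frac{mg\sqrt L}{\sqrt{54}\,\Lambda}.$$

Take $m=1$ kg, $L=1$ m and $\Lambda=mg$. The planned tensions then lie between $1.7$ and $5.3$ times the weight. No disturbance of the load can move it by more than $0.39$ m or rotate it by more than $16^\circ$. These figures quantify the confinement only; we have not computed $\varepsilon_0$ and $\psi_0$ for this example.

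## V. Conclusions and Future Work

We showed that periodic non-stop flights can make the target pose of a damped suspended load globally and exponentially attracting, without feedback from the load and in spite of slack cables and impacts. The result holds for every $n\ge3$ when no three anchors are aligned, under condition (H) if $n=3$. Its price is a planned tension of order $\sqrt L$, and Fact 2 shows that three carriers cannot avoid this order when the $h_i$ have a common sign.

The carriers were assumed to track their trajectories exactly, even during impacts, and arbitrary speeds were obtained only by lengthening the cables. Natural next steps are to include carrier dynamics, cable mass and contacts between the cables and the body. It also remains open to determine the largest stable speed for given cables.
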